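# ON THE VARIANCE CONDITIONS OF SECOND-ORDER INVERSE REGRESSION WHEN LINEARITY IS NOT ASSUMED

Claude

*Autonomous unpublished manuscript*

*Abstract:* Second-order inverse regression rests on two conditions on a square-integrable predictor $X\in\mathbb R^p$. For $\beta\in\mathbb R^{p\times d}$, $E(X|\beta^{\mathsf T}X)$ must be linear, and $\mathrm{var}(X|\beta^{\mathsf T}X)$ must be constant or, more generally, quadratic. These are usually treated as separate assumptions. We prove two theorems in which the second implies the first. If the conditional variance is nonrandom and has rank at least two for all $\beta$ in a nonempty open set, then $X$ is normal. This needs no density or other regularity. If $d\le p-2$, $X$ has a density that is positive exactly on an open convex set, and the conditional variance is an arbitrary quadratic polynomial for all $\beta$ in an open set, then the conditional mean is linear on that set. When the set contains every $\beta$, the predictor is normal, multivariate $t$, or Pearson Type II.

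*Key words and phrases:* Characterization of distributions, constant variance condition, linearity condition, quadratic variance, quasiconformal mapping, sufficient dimension reduction.

## 1. Introduction

Given a response $Y$ and a $p$-dimensional predictor $X$, sufficient dimension reduction looks for a matrix $\beta\in\mathbb R^{p\times d}$, with $1\le d<p$, such that

$$Y\perp\!\!\!\perp X\mid\beta^{\mathsf T}X; \tag{1.1}$$

see Cook (1998). We take $X$ to have mean zero and covariance matrix $I_p$, and assume no higher moments. All matrices $\beta$ have rank $d$, and $\Pi(\beta)$ is the projection onto their column space.

Inverse regression recovers this column space from moments of $X$ given $Y$. Sliced inverse regression (Li (1991)) relies on the linearity condition

$$E(X|\beta^{\mathsf T}X)=\Pi(\beta)X. \tag{1.2}$$

Sliced average variance estimation (SAVE; Cook and Weisberg (1991)), principal Hessian directions (Li (1992)) and directional regression (Li and Wang (2007)) rely also on the constant variance condition

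$$\mathrm{var}(X|\beta^{\mathsf T}X)\ \text{is nonrandom}. \tag{1.3}$$

Since $\beta$ is unknown, a guarantee for these methods must cover a range of values of $\beta$. If (1.2) holds for all $\beta$, then $X$ is spherical (Eaton (1986)). If (1.3) holds as well, then $X$ is normal (Bryc (1995), Theorem 4.1.4).

Normality can be relaxed from either side. Building on Li and Dong (2009), Dong and Li (2010) kept (1.3) and allowed a nonlinear conditional mean. Luo (2018) kept (1.2), allowed a quadratic conditional variance, and adjusted the second-order methods for the resulting elliptical family. Ma and Zhu (2012) and Luo and Guo (2023) went further by estimating the conditional moments, nonparametrically or through a mixture model. It is natural to ask how large the class of predictors becomes when a simple conditional variance is retained and nothing is assumed about the conditional mean.

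To our knowledge, existing characterizations do not answer this, even for (1.3). Those of Cambanis, Huang and Simons (1981) and Bryc (1988, 1995) start from elliptical symmetry or linear regression. The variance condition is then a linear equation for the characteristic function. Without linearity it contains the square of an unknown regression function, and that approach is not available. Hall and Li (1993), Leeb (2013) and Steinberger and Leeb (2018) treat a different question, the approximate validity of (1.2) and (1.3) for large $p$.

We show that the conditional variances at neighboring values of $\beta$ impose a differential equation on the conditional mean. As a result, (1.3) on an arbitrarily small open set implies normality, provided the variance has rank at least two. For $d\le p-2$ and a positive density on a convex support, a quadratic conditional variance on an open set implies (1.2) there. Under these restrictions we classify the predictors whose conditional variance is quadratic for every $\beta$.

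Section 2 describes the quadratic variance family. Sections 3 and 4 give the results for constant and quadratic variance, and Section 5 explains the identity behind them. The proofs are in the Appendix.

## 2. The Quadratic Variance Family

We say that the quadratic variance condition holds at $\beta$ if, almost surely,

$$\text{each entry of }\mathrm{var}(X|\beta^{\mathsf T}X)\text{ is a polynomial of degree at most two in }\beta^{\mathsf T}X. \tag{2.1}$$

The coefficients may depend on $\beta$ in any way, linear terms are allowed, and different entries need not be proportional. The family of Luo (2018) consists of the elliptical distributions that satisfy (2.1). For them, and for orthonormal $\beta$,

$$\mathrm{var}(X|\beta^{\mathsf T}X)=(1-d\delta+\delta\|\beta^{\mathsf T}X\|^2)\{I_p-\Pi(\beta)\} \tag{2.2}$$

for a constant $\delta$. The normal distribution has $\delta=0$. The other standard cases are as follows.

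**Example 1.** The Pearson Type II density is proportional to $(R^2-\|x\|^2)^\alpha$ on $\{\|x\|<R\}$, where $\alpha>-1$ and $R^2=2\alpha+p+2$. It satisfies (2.2) with $\delta=-1/(R^2-d)$. Its limit as $\alpha\downarrow-1$ is uniform on a sphere, with $\delta=-1/(p-d)$.

**Example 2.** The multivariate $t$ density with $\nu>2$ degrees of freedom is proportional to $(\nu-2+\|x\|^2)^{-(\nu+p)/2}$. Given $\beta^{\mathsf T}X=z$, the remaining coordinates have a $t$ distribution with $\nu+d$ degrees of freedom and variance $(\nu-2+\|z\|^2)/(\nu+d-2)$. Hence (2.2) holds with $\delta=1/(\nu+d-2)$.

These examples give one distribution $P_\delta$ for each $\delta\in[-1/(p-d),1/d)$. Contrary to a remark in Luo (2018), the $t$ distributions belong to the family. Letting $\nu\downarrow4$ shows that the bound $\delta<1/(d+2)$, obtained there under finite fourth moments, cannot be lowered.

## 3. Constant Variance Without Linearity

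At a single $\beta$, (1.3) does not imply (1.2). For example, let $N_1,N_2,N_3$ be independent standard normal variables, standardize $(N_1,N_1^2+N_2,N_3)$, and condition on the first component. The situation changes once $\beta$ is allowed to vary.

**Theorem 1.** *Suppose that, for every $\beta$ in a nonempty open subset of $\mathbb R^{p\times d}$, $\mathrm{var}(X|\beta^{\mathsf T}X)$ is almost surely equal to a nonrandom matrix of rank at least two. Then $X$ is normally distributed.*

The matrix may depend on $\beta$, and $X$ need not have a density. Some condition on the rank is necessary, because a finitely supported $X$ has zero conditional variance on a dense open set of $\beta$. When $X$ has a density, the rank is $p-d$, and the condition reads $d\le p-2$.

Theorem 1 limits the robustness of methods that correct only for a nonlinear mean. Under (1.1),

$$\mathrm{var}(X|Y)-\mathrm{var}\{E(X|\beta^{\mathsf T}X)|Y\}=E\{\mathrm{var}(X|\beta^{\mathsf T}X)|Y\}. \tag{3.1}$$

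A correction of SAVE in the manner of Dong and Li (2010) uses (1.3) to make this difference free of $Y$.

**Corollary 1.** *Suppose that $X$ has a non-normal density and $d\le p-2$. Then, for every $\beta$ in a dense open set, there is a binary response satisfying (1.1) for which (3.1) depends on $Y$.*

## 4. Quadratic Variance Without Linearity

For quadratic variance we use a support condition.

**(D)** For almost every $\Gamma\in\mathbb R^{p\times(d+2)}$, $\Gamma^{\mathsf T}X$ has a density that is positive on an open convex set and zero outside it.

For $d\le p-2$, this holds whenever $X$ itself has such a density, a usual condition for the existence of the central subspace (Cook (1998)). For $d\le p-3$ it also holds for the uniform distribution on a sphere. The density need not be continuous or bounded.

**Theorem 2.** *Suppose that $d\le p-2$ and (D) holds. If (2.1) holds for every $\beta$ in an open set, then (1.2) holds for every $\beta$ in that set.*

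Combining Theorem 2 with classical arguments for spherical distributions gives the classification.

**Theorem 3.** *Suppose that $d\le p-2$ and (D) holds. Then (2.1) holds for every $\beta$ if and only if $X$ has distribution $P_\delta$ for some $\delta\in[-1/(p-d),1/d)$.*

Under these hypotheses, ellipticity can therefore be deleted from the definition of the family of Luo (2018). Ellipticity, the absence of a linear term, and the scalar form of (2.2) all follow from (2.1).

## 5. Summary of the Argument

Conditioning and projection reduce Theorems 1 and 2 to a square-integrable vector $(X_0,V)\in\mathbb R\times\mathbb R^2$, not necessarily standardized. For $\tau\in\mathbb R^2$, let $Z_\tau=X_0+\tau^{\mathsf T}V$. Write $F(\tau,x)$ for its distribution function, $Q(\tau,m)$ for its left-continuous quantile function, and $\rho(\tau,x)$ for its density when there is one. Put

$$u(\tau,x)=E(V|Z_\tau=x),\qquad T(\tau,x)=\mathrm{var}(V|Z_\tau=x),\qquad r(\tau,m)=\rho\{\tau,Q(\tau,m)\},$$

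$$H(\tau,m)=\int_0^mQ(\tau,s)\,ds=\min\{E(\zeta Z_\tau):0\le\zeta\le1,\ E\zeta=m\}.$$

The last expression shows that $H$ is concave in $\tau$. Below, $\nabla$, $\partial_1$ and $\partial_2$ act on $\tau$, and a prime denotes differentiation in $x$. For smooth distributions,

$$\nabla Q=u(\tau,Q),\qquad \nabla^2H=-r\,T(\tau,Q). \tag{5.1}$$

These are versions of Dupin's theorems on floating bodies; see Florentin et al. (2020) and Ryabogin (2020). The first is also known in risk theory (Gouriéroux, Laurent and Scaillet (2000)).

For a $2\times2$ matrix field $M$, let $\mathrm{curl}\,M$ have components $\partial_2M_{i1}-\partial_1M_{i2}$. A Hessian has zero curl. Eliminating $r$ from (5.1) by means of $\partial Q/\partial m=1/r$, and writing $w=(u_2,-u_1)^{\mathsf T}$, gives

$$Tw'-T'w=\mathrm{curl}\,T. \tag{5.2}$$

This is a linear differential equation for the conditional mean, and the density does not appear in it. If $T$ is free of $x$, it says that $w'$ is free of $x$.

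Two difficulties remain. The hypotheses provide none of the smoothness just used, and for quadratic $T$ the equation has nonlinear solutions. We obtain regularity from the fact that $\tau\mapsto\nabla H(\tau,m)$ is quasiconformal. For Theorem 1, this lets us adapt the classical proof that an umbilical surface is a sphere. For Theorem 2, we justify (5.2) and exclude its nonlinear solutions by their behavior at the ends of the support.

A scalar $\tau$ has no curl. We do not settle the rank-one case of Theorem 1, the case $d=p-1$ of Theorems 2 and 3, or whether the convexity in (D) can be removed.

## Appendix

We write $\lesssim$ for an inequality up to a constant, and $W^{k,q}$ for Sobolev spaces. The following known facts are used.

**(F1)** If a map has locally bounded variation, then the singular part of its derivative has a rank-one density with respect to its total variation (Alberti (1993)).

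**(F2)** A planar map $P\in W^{1,2}_{\rm loc}$ on a domain, with $\|DP\|^2\le L\det DP$, has a continuous version that is constant or has discrete fibers. If injective, it is called $L$-quasiconformal. Inverses and compositions of quasiconformal maps are quasiconformal and obey the chain rule almost everywhere (Astala, Iwaniec and Martin (2009), Chapters 3 and 5).

**(F3)** Let $B_1\Subset B_0$ be concentric discs. If $L$ is close enough to one, then uniformly over $L$-quasiconformal maps $P$ on $B_0$,
$$\int_{B_1}\|DP\|^{16}\int_{B_1}\|DP\|^{-16}\lesssim1.$$
This follows from Chapter 5 of the same book. Factor $P=\phi\circ P_0$, with $P_0$ a principal solution of the Beltrami equation and $\phi$ conformal. The maps $P_0$ range over a compact family of homeomorphisms, with $DP_0$ and $D(P_0^{-1})$ locally bounded in $L^{18}$. A change of variables gives the bound for $P_0$. Koebe's theorem bounds $\sup|\phi'|/\inf|\phi'|$ on $P_0(B_1)$.

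**(F4)** For $1<q<\infty$ there is $\eta>0$ with the following property. If $g\in W^{2,q}(B_0)$ and $\nabla^2g=\lambda M+R$, where $\lambda$ is a scalar function and $\|M-I_2\|\le\eta$, then
$$\|g\|_{W^{2,q}(B_1)}+\|\lambda\|_{L^q(B_1)}\lesssim\|R\|_{L^q(B_0)}+\|g\|_{L^q(B_0)}.$$
Indeed, $|(\partial_1+i\partial_2)^2g|\lesssim\eta\|\nabla^2g\|+\|R\|$. The bound is then the Calderón–Zygmund estimate for the elliptic operator $(\partial_1+i\partial_2)^2$, localized as in Gilbarg and Trudinger (2001), Theorem 9.11.

**Lemma 1.** *Let $g$ be measurable on an open convex subset of $\mathbb R^d$. Suppose that, for every direction, $g$ agrees almost everywhere with a polynomial of degree at most $k$ on almost every line in that direction. Then $g$ agrees almost everywhere with a polynomial of degree at most $k$.*

*Proof.* On a box, apply Lagrange interpolation to one coordinate at a time, with nodes outside a null set. This shows that $g$ is a polynomial there, and by connectedness it is a single polynomial. Its derivative of order $k+1$ vanishes in every direction. ∎

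**Lemma 2.** *Let $X$ be square-integrable and have a density. The set of $\beta$ at which $\mathrm{var}(X|\beta^{\mathsf T}X)$ is a polynomial of degree at most $k$ is closed among full-rank matrices, and the coefficients are continuous on it. The same holds for $E(X|\beta^{\mathsf T}X)$.*

*Proof.* The image of an integrable function under $x\mapsto\beta^{\mathsf T}x$ depends continuously on $\beta$ in $L^1(\mathbb R^d)$. This is clear for continuous functions of compact support, and follows in general by approximation. Apply it to the density multiplied by $1$, $x$ and $xx^{\mathsf T}$. As $\beta_n\to\beta$, the conditional moments converge locally in measure on the set where the density of $\beta^{\mathsf T}X$ is positive. For polynomials of bounded degree, this implies convergence of the coefficients. ∎

**Lemma 3.** *Let $B$ be a disc, $J\Subset(0,1)$ an open interval, and $K$ an open interval containing the closure of $Q(B\times J)$. Suppose that, for some $c>0$ and almost every $\tau\in B$, $Z_\tau$ has a density and $cI_2\le T(\tau,x)\le c^{-1}I_2$ for almost every $x\in K$ with $\rho(\tau,x)>0$. Then, for almost every $m\in J$, $\nabla^2H=-rT(\tau,Q)$ as distributions on $B$, and $\nabla H(\cdot,m)$ is quasiconformal on $B$.*

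*Proof.* Add an independent $N(0,\epsilon^2)$ variable, with density $k_\epsilon$, to $X_0$, and mark the resulting quantities by $\epsilon$. Implicit differentiation gives $\nabla Q_\epsilon=u_\epsilon(\tau,Q_\epsilon)$ and $\nabla H_\epsilon=E\{V1(Z_\tau^\epsilon\le Q_\epsilon)\}$. Hence $\nabla^2H_\epsilon=-(\rho_\epsilon T_\epsilon)(\tau,Q_\epsilon)$, and for $\varphi\in C_c(J)$,

$$\nabla^2\int H_\epsilon\varphi\,dm=-\int\rho_\epsilon^2T_\epsilon\,\varphi(F_\epsilon)\,dx. \tag{A.1}$$

For small $\epsilon$, the integrand on the right is supported in a fixed interval $K_1\Subset K$. Moreover $H_\epsilon\to H$ uniformly, while $F_\epsilon\to F$ and $\rho_\epsilon^2T_\epsilon\to\rho^2T$ almost everywhere.

To pass to the limit, let tildes denote an independent copy. Then
$$2\rho_\epsilon^2\,\mathrm{tr}\,T_\epsilon=E\{\|V-\tilde V\|^2k_\epsilon(x-Z_\tau)k_\epsilon(x-\tilde Z_\tau)\}.$$
Integrate first in $x$, and then in $\tau$ along the direction of $V-\tilde V$. The contribution of the event $\|V-\tilde V\|>\ell$ has integral over $B\times\mathbb R$ at most
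$$\mathrm{diam}(B)\,E\{\|V-\tilde V\|\,1(\|V-\tilde V\|>\ell)\}.$$
With $\ell=0$, Fatou's lemma gives $\rho\in L^2(B\times K)$. Thus $\rho_\epsilon\to\rho$ in $L^2(B\times K_1)$. The complementary event contributes at most $\ell^2\rho_\epsilon^2$, so $\rho_\epsilon^2T_\epsilon$ is uniformly integrable on $B\times K_1$. We may now let $\epsilon\to0$ in (A.1). Substituting $m=F(\tau,x)$ and varying $\varphi$ proves the identity.

The determinant of the Hessian of a concave function is locally integrable, so $r(\cdot,m)\in L^2_{\rm loc}(B)$. Also $r>0$ almost everywhere. By (F2), $\nabla H(\cdot,m)$ is continuous with discrete fibers. The fibers of the gradient of a concave function are convex, so the map is injective. ∎

*Proof of Theorem* 1. We first prove the following claim: if $T(\tau,Z_\tau)=T(\tau)\ge I_2$ almost surely for almost every $\tau$ in a disc $B$, then $Z_\tau$ is nondegenerate normal for every $\tau\in B$.

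The function $G(\tau,x)=E(x-Z_\tau)_+$ is convex. Let $\mu(d\tau,dx)=d\tau\,P(Z_\tau\in dx)$ on $B\times\mathbb R$. The Hessian measure of $G$ has the $\mu$-density
$$\begin{pmatrix}T+uu^{\mathsf T}&-u\\-u^{\mathsf T}&1\end{pmatrix},$$
which has rank three. By (F1), applied to the gradient of $G$, the singular part of $\mu$ is zero. Thus $Z_\tau$ has a density for almost every $\tau\in B$. Since $T(\tau)\le\mathrm{var}(V)$, Lemma 3 applies with $K=\mathbb R$ and every $J$.

Fix a level $m_0$ at which its conclusion holds, and put $H_0=H(\cdot,m_0)$ and $r_0=r(\cdot,m_0)$. For almost every $m$, the quasiconformal map $\nabla H(\cdot,m)\circ(\nabla H_0)^{-1}$ has differential $(r/r_0)I_2$. By Weyl's lemma it is holomorphic. Its derivative is real, and hence constant. Therefore

$$r(\tau,m)=\lambda(m)r_0(\tau)\quad\text{almost everywhere}, \tag{A.2}$$

and $H(\cdot,m)$ lies in the span of $1,\tau_1,\tau_2,H_0$.

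This span is closed under pointwise limits. It therefore contains $H(\cdot,m)$ for every $m$, and also the left derivative $Q(\cdot,m)$. The four coefficients of $Q(\cdot,m)$ are linear combinations of four quantile functions $Q(\tau^{(j)},\cdot)$, where the $\tau^{(j)}$ can be chosen in any dense subset of $B$. Thus they are locally bounded and square-integrable on $(0,1)$. Let $q(m)$ be the coefficient of $H_0$, so that $\nabla^2Q=-qr_0T$.

For $\varphi'\in C_c^\infty(\mathbb R)$, differentiate the identity $E\varphi(Z_\tau)=\int\varphi(Q)\,dm$ in $\tau$. The first derivative gives $u(\tau,Q)=\nabla Q$ almost everywhere. The second gives
$$\int(T+uu^{\mathsf T})\varphi''(Q)\,dm=\int\{uu^{\mathsf T}\varphi''(Q)-qr_0T\varphi'(Q)\}\,dm.$$
Consequently, for almost every $\tau$,

$$\rho'=r_0\,q(F)\rho\quad\text{as distributions on }\mathbb R. \tag{A.3}$$

The right side is integrable, so $\rho(\tau,\cdot)$ is absolutely continuous on $\mathbb R$. Since $q$ is locally bounded, $\rho$ is positive on $\{0<F<1\}$.

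It follows that $\partial Q/\partial m=1/r$. By (A.2), almost all the functions $Q(\tau,\cdot)$ are affine images of one another, so $q$ is an affine image of each of them. Now (A.3) says that $\rho'/\rho$ is affine in $x$ on $\{0<F<1\}$. Continuity of $\rho$ excludes a finite endpoint of this interval. Thus $Z_\tau$ is normal for almost every $\tau\in B$, and by taking limits, for every $\tau\in B$. If $Z_{\tau_0}$ were constant, then $(\tau-\tau_0)^{\mathsf T}V$ would be a function of $Z_\tau$, contrary to $T(\tau)\ge I_2$. This proves the claim.

For the general case, write $\Sigma(\beta)$ for the nonrandom conditional variance. For each $e\in\mathbb R^p$,
$$e^{\mathsf T}\Sigma(\beta)e=\inf_gE\{e^{\mathsf T}X-g(\beta^{\mathsf T}X)\}^2,$$
where $g$ runs over bounded continuous functions. This is upper semicontinuous in $\beta$. Hence the sets $\{\beta:\Gamma^{\mathsf T}\Sigma(\beta)\Gamma\ge I_2\}$, for $\Gamma\in\mathbb Q^{p\times2}$, are relatively closed. They cover the given open set, by the rank condition. By Baire's theorem, one of them contains a nonempty open set $\mathcal O$. We may enlarge $\mathcal O$ so that it is invariant under $\beta\mapsto\beta A$ for invertible $A$.

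Fix $\beta\in\mathcal O$. Let $W$ consist of the first $d-1$ components of $\beta^{\mathsf T}X$, let $X_0$ be the last, and let $V=\Gamma^{\mathsf T}X$. By Fubini's theorem, the claim applies on a disc about zero to almost every conditional law of $(X_0,V)$ given $W$. So $X_0$ given $W$ is nondegenerate normal.

Replacing $\beta$ by $\beta A$, we see that $\beta^{\mathsf T}X$ has nondegenerate normal conditional laws along lines in every direction. The null sets of its law are therefore translation invariant, so the law is equivalent to Lebesgue measure. Lemma 1, applied to the logarithm of the density, shows that $\beta^{\mathsf T}X$ is normal.

Thus $b^{\mathsf T}X$ is normal for $b$ in an open subset of $\mathbb R^p$, and in particular $X$ has all moments. The cumulants of $b^{\mathsf T}X$ of order at least three are polynomials in $b$ that vanish on an open set. They vanish identically, so $X$ is normal. ∎

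*Proof of Corollary* 1. By Lemma 2 and Theorem 1, the set of $\beta$ satisfying (1.3) is relatively closed and has empty interior. At any other $\beta$, some entry of $\mathrm{var}(X|\beta^{\mathsf T}X)$ is nonconstant. Let $Y$ indicate that this entry exceeds its mean. ∎

The next three lemmas share the following setting. The vector $(X_0,V)$ has a density $f$ that is positive exactly on an open convex set $\mathcal K$. For every $\tau$ in a disc $\Omega$,
$$T(\tau,x)=A_0(\tau)+A_1(\tau)x+A_2(\tau)x^2.$$
The $A_j$ are continuous by Lemma 2. Let $\mathcal I_\tau$ be the open interval of values of $Z_\tau$ on $\mathcal K$. Since $\rho>0$ almost everywhere on $\mathcal I_\tau$, the function $Q$ is jointly continuous and locally absolutely continuous in $m$, with $\partial Q/\partial m=1/r$. Define the open set
$$\mathcal U=\{(\tau,x):\tau\in\Omega,\ x\in\mathcal I_\tau,\ T(\tau,x)>0\}.$$
The statements below are unchanged by an invertible linear transformation of $V$, accompanied by the dual transformation of $\tau$.

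**Lemma 4.** *On $\mathcal U$, $u$ has a version in $W^{1,1}_{\rm loc}$ for which $u$ and $u'$ are continuous. Moreover:*

*(i) almost everywhere, $\nabla u+u'u^{\mathsf T}+T'$ is a scalar multiple of $T$, where $(\nabla u)_{ij}=\partial_ju_i$;*

*(ii) for each $\tau$, $Tw'-T'w$ is locally a polynomial in $x$ of degree at most two.*

*Proof.* Fix $(\tau_0,x_0)\in\mathcal U$ and normalize so that $T(\tau_0,x_0)=I_2$. Regard $H(m)$, $Q(m)$, $r(m)$, $M(m)=T(\tau,Q)$ and $M_1(m)=T'(\tau,Q)$ as functions of $\tau$.

Choose discs $B_3\Subset B_2\Subset B_1\Subset B_0$ about $\tau_0$, and an interval $J\Subset(0,1)$ about $F(\tau_0,x_0)$. Take them so small that Lemma 3 applies on $B_0\times J$, and that $M$ is close enough to $I_2$ for (F3), and for (F4) with $q=4$ and $q=8$. For almost every $m\in J$,

$$\nabla^2H(m)=-r(m)M(m). \tag{A.4}$$

Put $c(m)=\int_{B_2}r(m)$. Then (F3) and Hölder's inequality give

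$$\|r(m)\|_{L^{16}(B_1)}\lesssim c(m),\qquad\|1/r(m)\|_{L^{16}(B_1)}\lesssim\frac1{c(m)}\lesssim\int_{B_2}\frac1{r(m)}.$$

Since $1/r=\partial Q/\partial m$, the function $1/c$ is integrable on $J$.

Let $\Delta$ denote the increment from $m$ to $\tilde m$, both outside a null set. Minkowski's inequality gives $\|\Delta Q\|_{L^{16}(B_1)}\lesssim|\int_m^{\tilde m}1/c|$. From (A.4),
$$\nabla^2\Delta H=-(\Delta r)M(\tilde m)-r(m)\Delta M,$$
where $\|\Delta M\|\lesssim|\Delta Q|$ and $|\Delta H|\lesssim|\tilde m-m|$ pointwise. Thus (F4) gives

$$\|\Delta H\|_{W^{2,8}(B_2)}+\|\Delta r\|_{L^8(B_2)}\lesssim c(m)\Big|\int_m^{\tilde m}\frac1c\Big|+|\tilde m-m|. \tag{A.5}$$

The same bound holds for $|\Delta c|$. Fixing $m$ shows that $c$ is bounded, and then that it has an absolutely continuous version. Letting $\tilde m\to m$ at Lebesgue points of $1/c$ shows that $c$ is Lipschitz. Because $1/c$ is integrable, $c$ is bounded away from zero on $J$.

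Hence $H$, $r$ and $Q$ are Lipschitz maps from $J$ into $W^{2,8}(B_2)$, $L^8(B_2)$ and $L^{16}(B_2)$, respectively, after $r$ is redefined on a null set. These spaces are reflexive, so the maps are differentiable almost everywhere. With $s=\partial r/\partial m$, differentiating (A.4) yields

$$\nabla^2Q(m)=-s(m)M(m)-M_1(m),\qquad\|s(m)\|_{L^8(B_2)}\lesssim1. \tag{A.6}$$

Taking increments again,
$$\nabla^2\Delta Q=-(\Delta s)M(\tilde m)-s(m)\Delta M-\Delta M_1.$$
By (F4) with $q=4$, $Q$ is Lipschitz from $J$ into $W^{2,4}(B_3)$. Its derivative $\xi=1/r$ is therefore bounded in $W^{2,4}(B_3)$, which embeds compactly in $C^1(\bar B_3)$.

If $m_n\to m$, every $C^1$ limit point $\xi_*$ of $\xi(m_n)$ satisfies $\xi_*r(m)=1$, so the limit point is unique. Thus $\xi$ extends to a continuous map from $J$ into $C^1(\bar B_3)$. It has no zero, since the reciprocal of a Lipschitz function with a zero is not in $L^8$.

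It follows that $(\tau,m)\mapsto(\tau,Q)$ is a $C^1$ diffeomorphism. Differentiating $E\varphi(Z_\tau)=\int\varphi(Q)\,dm$, for $\varphi$ compactly supported in $Q(\tau,J)$, gives $u(\tau,Q)=\nabla Q$. Hence $u'(\tau,Q)=\nabla\xi/\xi$. This proves the stated regularity. Since $\nabla^2Q=\nabla u+u'u^{\mathsf T}$, (A.6) gives (i).

For (ii), use $M=-\xi\nabla^2H$ with $\xi\in C^1$. The product rule for distributions gives $\mathrm{curl}\,M=Mw'(\tau,Q)$, which is continuous. By interpolation at three levels $m$, each $A_j$ is a combination of three fields $M(m)$ with $C^1$ scalar coefficients. So $\mathrm{curl}\,A_j$ is continuous. Applying the product rule to $M=\sum_jA_jQ^j$ now gives
$$\mathrm{curl}\,M=\sum_{j=0}^2Q^j\,\mathrm{curl}\,A_j+M_1w(\tau,Q).$$
Comparing the two expressions proves (5.2), and with it (ii). ∎

**Lemma 5.** *For almost every $\tau\in\Omega$:*

*(a) $T(\tau,x)>0$ for every $x\in\mathcal I_\tau$;*

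*(b) at a finite endpoint $x_0$ of $\mathcal I_\tau$, $T(\tau,x_0)=0$ and $u(\tau,\cdot)$ is bounded near $x_0$;*

*(c) there is no $e\in\mathbb R^2$ for which $e^{\mathsf T}u(\tau,x)\ge|x|^{3/2}$ throughout a neighborhood of an infinite end of $\mathcal I_\tau$.*

*Proof.* For (a) we use the Fourier argument of Falconer (1980). Fix a ball $\mathcal B\Subset\mathcal K$ with rational center and radius, and let $E_k=\mathcal B\cap\{f<1/k\}$. Let $g_{k,\theta}(t)$ be the area of the section of $E_k$ by the plane with unit normal $\theta$ at level $t$. Fourier inversion and Plancherel's theorem give
$$\int_{S^2}\|g_{k,\theta}\|_\infty^2\,d\theta\lesssim\int_{S^2}\int_{\mathbb R}(1+t^2)|\hat1_{E_k}(t\theta)|^2\,dt\,d\theta\lesssim|E_k|^2+|E_k|\to0.$$
By monotonicity in $k$, $\|g_{k,\theta}\|_\infty\to0$ for almost every $\theta$, simultaneously for all these balls.

Take such a $\theta$ proportional to $(1,\tau)$, and let $x_1\in\mathcal I_\tau$. Choose a ball whose interior meets the plane $Z_\tau=x_1$. For some $k$ and almost every $x$ near $x_1$, the section of $\mathcal B\setminus E_k$ has area bounded below. Such a section cannot lie mostly in a thin strip. So, for unit $e$,
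$$\rho\,e^{\mathsf T}Te=\int\{e^{\mathsf T}(y-u)\}^2f(x-\tau^{\mathsf T}y,y)\,dy$$
is bounded away from zero for almost every $x$ near $x_1$. If $e^{\mathsf T}T(\tau,x_1)e=0$, this nonnegative polynomial is $O\{(x-x_1)^2\}$. Then $\rho$ is not integrable, a contradiction.

For (b), the upper endpoint $b(\tau)$ of $\mathcal I_\tau$ is a convex function of $\tau$. Almost every point of $\{b<\infty\}$ is an interior point at which $b$ is differentiable. At such a point, suppose $(z_n,y_n)\in\mathcal K$ and $z_n+\tau^{\mathsf T}y_n\to b(\tau)$. Then $\limsup h^{\mathsf T}y_n\le b(\tau+h)-b(\tau)$ for all $h$, so $y_n\to\nabla b(\tau)$. The sections of $\mathcal K$ therefore shrink to a point, which gives (b). The lower endpoint is treated in the same way.

For (c), consider the lower end; the upper end is symmetric. The function
$$h_m(\tau)=-H(\tau,m)/m=-E(Z_\tau|Z_\tau\le Q)$$
is convex, with gradient $-E(V|Z_\tau\le Q)$ almost everywhere. Along any line, $\{1+(h_m)_+\}^{-1/4}$ has total variation at most two. Its gradient is thus bounded in $L^1(\Omega)$, uniformly in $m$.

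If $\mathcal I_\tau$ is unbounded below, then $h_m(\tau)\to\infty$ as $m\to0$. By Fatou's lemma, at almost every such $\tau$ we have $\|\nabla h_m\|=O(h_m^{5/4})$ along a sequence $m\to0$. The inequality in (c), together with Jensen's inequality, would give $-e^{\mathsf T}\nabla h_m\ge h_m^{3/2}$ for all small $m$. This is a contradiction. ∎

**Lemma 6.** *For almost every $\tau\in\Omega$, $u(\tau,\cdot)$ is affine on $\mathcal I_\tau$.*

*Proof.* Consider only those $\tau$ that satisfy Lemma 5. By Lemma 4(ii), $Tw'-T'w=S$ on $\mathcal I_\tau$, where $S$ is a polynomial of degree at most two. So $w$ is analytic. Differentiating once, and then twice more, gives

$$Tw''=2A_2w+S',\qquad Tw''''+2T'w'''=0. \tag{A.7}$$

On an unbounded interval, Lemma 5(c) forces any polynomial component of $w$ to be affine.

*Case 1: $\mathcal I_\tau=\mathbb R$.* Here $A_2\ge0$. If $A_2=0$, positivity makes $T$ constant. Then $w$ is a polynomial, and hence affine.

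If $A_2>0$, then $T^{-1}T'=(2/x)I_2+O(x^{-2})$ at infinity. By (A.7) and Gronwall's inequality, $w'''=O(x^{-4})$. Thus $g=w''$ has limits at $\pm\infty$, which are zero by Lemma 5(c). So $g=O(|x|^{-3})$, and $g^{\mathsf T}Tg\to0$ at both ends. On the other hand, (A.7) gives
$$(g^{\mathsf T}Tg)''=2g'^{\mathsf T}Tg'+2g^{\mathsf T}A_2g\ge0.$$
A convex function on $\mathbb R$ that tends to zero at both ends vanishes. Hence $g=0$.

If $A_2$ has rank one, transform $V$ so that $A_2=\mathrm{diag}(1,0)$. Then $T_{22}$ is a positive constant, and a further transformation gives $T_{22}=1$ and $T_{12}=bx$. The polynomial $D=\det T=(1-b^2)x^2+\cdots$ is positive, so $b^2\le1$. The first equation in (A.7) becomes
$$Dw_1''-2w_1=S_1'-bxS_2',\qquad w_2''=S_2'-bxw_1''.$$
The operator $y\mapsto Dy''-2y$ is triangular on $1,x,x^2$, with diagonal $-2,-2,-2b^2$. So the equation for $w_1$ has a polynomial solution, of degree at most two if $b\ne0$ and at most one if $b=0$. Subtracting it from $w_1$ leaves a function $\psi$ with $D\psi''=2\psi$.

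Suppose $\psi\ne0$. Then $\psi^2$ is convex and nonconstant. After changing the signs of $x$ and $\psi$ if necessary, $\psi$ and $\psi'$ are positive for large $x$. The positive function $R=x\psi'/\psi$ satisfies
$$xR'=R-R^2+2x^2/D.$$
Hence $\liminf R\ge\sigma$, where $\sigma\in[2,\infty]$ solves $\sigma(\sigma-1)=2/(1-b^2)$. So $\psi$ eventually exceeds every power $x^a$ with $a<\sigma$. Since $\sigma>2$ when $b\ne0$, in both cases $\psi$ dominates the polynomial solution and $x^{3/2}$. This contradicts Lemma 5(c). Thus $w_1$, and then $w_2$, are polynomials, and both are affine.

*Case 2: $\mathcal I_\tau$ has a finite endpoint $x_0$.* Let $\mathcal E$ be the set of such $\tau$. By Lemma 5(b), $T/(x-x_0)$ is affine in $x$. It is definite on $\mathcal I_\tau$, so one transformation of $V$ makes $T=\mathrm{diag}(t_1,t_2)$ for all $x$. By (A.7), $w_i'''=k_i/t_i^2$ for constants $k_i$. In particular, in the original coordinates, the components of $u'''$ are rational functions of $x$ of degree at most eight, for every $\tau\in\mathcal E$.

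If $x_0$ is a double root of $t_i$, then $k_i=0$, because $u$ is bounded near $x_0$. If it is a simple root, then
$$\Big(t_i\int\frac{dx}{t_i}\Big)'''=-\frac{t_i'(x_0)^2}{t_i^2},$$
so $w_i$ is a multiple of $t_i\int dx/t_i$ plus a quadratic. Therefore

$$u=b(x)\log|x-x_0|+a(x). \tag{A.8}$$

Here $b$ is a polynomial vector with $b(x_0)=0$, and $a$ is a sum of polynomials and polynomial multiples of logarithms centered at other points. If $b=0$, then $u$ is a polynomial of degree at most two.

Recall that $u\in W^{1,1}_{\rm loc}(\mathcal U)$. For almost every $\tau\in\mathcal E$, there is an interval $K\subset\mathcal I_\tau$ on which Lemma 4(i) holds almost everywhere, and on which $\partial_ju(\tau,\cdot)$ is the $L^1(K)$ limit of difference quotients. By the density theorem on coordinate lines, these quotients can be taken through points of $\mathcal E$.

Their third derivatives in $x$ are then rational, of degree at most sixteen. Normalize the denominators and pass to a subsequence. In the limit, a nonzero polynomial multiple of the distribution $(\partial_ju)'''$ is a polynomial. So, on a subinterval of $K$, each entry of $\nabla u$ is a rational function plus finitely many polynomial multiples of $\log(x-z)$, with $z\in\mathbb C$.

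Now continue the relation in Lemma 4(i) analytically, along a loop that winds $k$ times around $x_0$ and zero times around the other singularities. This changes $u$ to $u+2\pi ikb$, changes $\nabla u$ by a term linear in $k$, and leaves $T$ unchanged. The relation holds for every integer $k$. Its coefficient of $k^2$ shows that $b'b^{\mathsf T}$ is a scalar multiple of $T$. Since $T$ has rank two, $b'b^{\mathsf T}=0$. Thus $\|b\|^2$ is constant, and $b=0$.

After removing a null set from $\mathcal E$, we therefore have $u=a_0+a_1x+a_2x^2$ for all $\tau\in\mathcal E$. If $\mathcal I_\tau$ is a half-line, then $a_2=0$ by Lemma 5(c). If it is bounded, with endpoints $x_0$ and $x_1$, then $T=(x-x_0)(x-x_1)A_2$ with $A_2$ definite. For almost every such $\tau$, $\nabla u$ is a limit of polynomials of degree at most two, and so is one itself. The coefficient of $x^3$ in Lemma 4(i) then shows that $2a_2a_2^{\mathsf T}$ is a multiple of $A_2$. Comparing ranks gives $a_2=0$. ∎

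*Proof of Theorem* 2. We may assume that the open set $\mathcal O$ is invariant under $\beta\mapsto\beta A$ for invertible $A$. Take $\beta\in\mathcal O$ and $\Gamma\in\mathbb R^{p\times2}$ such that $(\beta,\Gamma)^{\mathsf T}X$ has a density as in (D). Define $W$, $X_0$ and $V$ as in the proof of Theorem 1.

Almost every conditional law of $(X_0,V)$ given $W$ is square-integrable and has a density that is positive exactly on an open convex set. It also has quadratic $T(\tau,\cdot)$ at every rational $\tau$ in a fixed disc $\Omega$ about zero, and hence at every $\tau\in\Omega$ by Lemma 2. Lemma 6 shows that $u(\tau,\cdot)$ is affine for almost every $\tau$. By Lemma 2, it is affine at $\tau=0$.

Thus $E(V|\beta^{\mathsf T}X=z)$ is affine on almost every line parallel to the last axis. Replacing $\beta$ by $\beta A$ gives the same for every direction, so it is affine by Lemma 1.

By (D), for almost every $\beta\in\mathcal O$ this holds for almost every $\Gamma$. Then $E(X|\beta^{\mathsf T}X)$ is affine, and so equals the best linear predictor $\Pi(\beta)X$. Finally, (1.2) is equivalent to
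$$E[\{I_p-\Pi(\beta)\}X\exp(it^{\mathsf T}\beta^{\mathsf T}X)]=0\quad\text{for all }t\in\mathbb R^d.$$
This condition is closed in $\beta$, so it holds throughout $\mathcal O$. ∎

*Proof of Theorem* 3. Sufficiency was noted in Section 2. Conversely, Theorem 2 gives (1.2) for all $\beta$. Hence $E(e^{\mathsf T}X|b^{\mathsf T}X)=0$ whenever $e\perp b$, and $X$ is spherical (Eaton (1986)).

Let $(\beta,\gamma)$ be orthonormal, with $\gamma\in\mathbb R^p$. By (D) and sphericity, $Z=\beta^{\mathsf T}X$ has a density $g$. The function $v(z)=E\{(\gamma^{\mathsf T}X)^2|Z=z\}$ is an orthogonally invariant quadratic with $Ev(Z)=1$. So $v(z)=1-d\delta+\delta\|z\|^2$ for some $\delta$.

For $\varphi\in C_c^\infty(\mathbb R^d)$, the expectation $E\{\gamma^{\mathsf T}X\varphi(Z)\}$ is unchanged by rotations in the plane of $\gamma$ and a column of $\beta$. Differentiating in the angle gives $E\{Z\varphi(Z)\}=E\{v(Z)\nabla_z\varphi(Z)\}$, that is,
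$$\nabla_z(vg)=-zg.$$
If $\delta=0$, then $g$ is normal. Otherwise $g$ is a multiple of $v^{-1-1/(2\delta)}$ on each component of $\{v>0\}$, and vanishes almost everywhere else.

If $\delta>0$, these components are unbounded, and finiteness of $E\|Z\|^2$ forces $\delta<1/d$. If $\delta<0$, all unit projections of $X$ are bounded by $(d-1/\delta)^{1/2}$, and hence so is $\|X\|$. Since $E\|X\|^2=p$, this gives $\delta\ge-1/(p-d)$.

In either case $\{v>0\}$ is connected, so $\delta$ determines $g$. The corresponding marginal of $P_\delta$ satisfies the same equation. A spherical distribution is determined by any of its marginals, so $X$ has distribution $P_\delta$. ∎
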